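# On Convexifying Gaussian Certificates: An Algorithmic Comparison Theorem and Nonlinear Recovery in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computational cost of recovering a vector in the range of a generative model from nonlinear, non-Gaussian measurements. Existing estimators for general models optimize over a non-convex set $T\subset\mathbb R^d$. We start instead from a *certifier*: any algorithm that always outputs an upper bound on $\sup_{t\in T}\langle x,t\rangle$, with mean $w$ on standard Gaussian input. For every symmetric $T$ in the unit ball, a certifier yields a convex set $K\supset T$ and a procedure that separates any point outside $K$ from $T$. Up to an inverse-polynomial additive term, the width of $K$ is $O(w\sqrt{\log d})$ with polynomial overhead, and $O(w)$ with overhead $d^{O(\log d)}$.

This gives an algorithmic form of Talagrand's comparison theorem: a Gaussian certifier can be converted, with the same losses, into one that works for all subgaussian inputs. We also show that Gaussian denoisers which do not amplify model error are equivalent to such relaxations, up to a sharp factor $O(\log d)$.

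Given a certifier, we obtain single index recovery with subgaussian scores and responses with $q>2$ moments, with squared error of order $w\sqrt{\log d/m}$ from $m$ samples. Given a certifier for the PCA objective, we obtain weak recovery in the second order problem for bounded responses and smooth subgaussian designs.

## 1. Introduction

A generative model $G:\mathbb R^k\to\mathbb R^d$ describes a signal by a few latent variables, which can greatly reduce the number of measurements needed to recover it (Bora et al., 2017). Wei, Yang and Wang (2019) showed that this remains true with an unknown link function, a non-Gaussian design and heavy-tailed responses. Their estimators use Stein's identity to reduce recovery to an optimization problem over the range of $G$. These problems are non-convex, and their Remark 7.1 asks for efficient approximate algorithms.

For sparse vectors and low-rank matrices, the usual remedy is convex relaxation. One optimizes over a tractable convex superset and pays for its Gaussian width. The resulting guarantees tolerate non-Gaussian noise and model error. A generative model comes with no evident relaxation. This raises two questions. When does a good relaxation exist? Can some other kind of algorithm offer the same guarantees with far fewer samples?

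We relate both questions to a task that involves only Gaussian noise: computing a valid upper bound on the noise supremum that appears in the statistical analysis.

### 1.1. Our contributions

1. **Certifiers can be convexified (Theorem 3.1).** For every symmetric set in the unit ball, a certifier gives a relaxation that can be optimized over. With overhead $d^{O(r)}$, the width increases by a factor $O(1+\sqrt{(\log d)/r})$, apart from a negligible additive term. The certifier need not be convex or continuous.
2. **Gaussian noise is the hardest subgaussian noise to certify**, up to the same factor and overhead (Corollary 3.1). A single algorithm serves all subgaussian laws. These may be unknown, have dependent coordinates, and admit no efficient sampler.
3. **Certification, relaxation and non-expansive denoising are equivalent** up to a factor $O(\log d)$, under polynomial-time reductions (Theorem 3.2).
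4. **Certifiers suffice for nonlinear recovery (Theorems 4.1 and 4.2).** We obtain consistent estimation in the first order model with subgaussian scores. In the second order model we obtain weak recovery for bounded responses and smooth subgaussian designs.

These results are reductions. We do not construct a certifier for any particular network.

The idea is as follows. To test a candidate $t$, we run a Gaussian random walk with a drift toward $t$, and steer it against the gradient of the smoothed certificate. The steering rule sees the walk but not $t$. One possibility is that the endpoint gives a hyperplane separating $t$ from $T$. Otherwise the steering has cancelled the drift, so it is an accurate estimator of $t$ from noisy data. The vectors that fixed estimators recover accurately at all noise levels form a set of small width.

Sharing one walk among $\log d$ noise levels costs a factor $\sqrt{\log d}$. Nesting the construction lets the levels reuse the same noise and removes this factor.

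### 1.2. Related works

**Recovery with generative priors.** Efficient algorithms are known under conditions satisfied by networks with random weights (Hand et al., 2018; Cocola et al., 2020; Cocola, 2022). For PCA with a general network, Liu et al. (2022) assume a projection oracle and a correlated initial vector. Our first order estimator combines the linear objective of Plan and Vershynin (2013) with the score function approach of Yang et al. (2017) and Wei et al. (2019).

**Relaxations and certificates.** Chandrasekaran and Jordan (2013) quantify the statistical price of a given relaxation. Sum-of-squares certificates give estimators through semidefinite duality (Raghavendra et al., 2018). Closest to Corollary 3.1 is the work of Diakonikolas et al. (2025), who use that duality and Talagrand's theorem to transfer sum-of-squares moment bounds from Gaussian to subgaussian laws. All these arguments begin with a certificate that is already convex.

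For arbitrary algorithms, Vadhan (2017) and Kothari and Livni (2018) relate refutation to learning with polynomial sample overhead. The latter turn an $m$-sample refuter, under a weaker soundness condition than ours, into a learner using $O(m^3/\epsilon^2)$ samples.

**Techniques.** Steering by estimated conditional expectations underlies computational concentration of measure (Etesami et al., 2020; see also Beigi et al., 2025). Our one-step calculation is modelled on stochastic control proofs of Gaussian inequalities (Lehec, 2013). In our setting the steering rule must also cope with a drift that it does not know.

The link between width and estimation risk integrated over noise levels appears in recent proofs of Talagrand's (1987) theorem (Zadik, 2026; arXiv:2612.31552). Lemma 5.2 is a version of that link, proved by chaining mutual information (Asadi et al., 2018). The new step is Lemma 5.1, which extracts the estimators from a black-box certificate without exact optimization.

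### 1.3. Notations

We write $\mathcal B$ for the Euclidean unit ball, $\Pi$ for projection onto it, and $g$ for a standard Gaussian vector. Matrices carry the Frobenius norm and inner product. The support function of $T$ is $h_T(x)=\sup_{t\in T}\langle x,t\rangle$. A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle\xi,a\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. The letters $c,C$ denote positive absolute constants. Algorithms use real arithmetic and can sample Gaussian variables.

## 2. Problem formulation

Throughout, $d\ge2$ and $T\subset\mathcal B\subset\mathbb R^d$ is nonempty with $T=-T$. Set
$$J=\lceil3\log_2d\rceil,\qquad s_j=2^j/d,\qquad\eta_0=(2d)^{-12}.$$
In particular, $d^2\le s_J<2d^2$.

For an $L$-Lipschitz generative model on a latent ball of radius $\varrho$, we take $T$ to be the unit vectors in its range together with their negatives. Then $\mathbb Eh_T(g)=O(\sqrt{k\log(4L\varrho)})$ when $L\varrho\ge1$ (Wei et al., 2019, Lemma 11.6).

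**Definition 2.1.** A *certifier of level $w$* is a possibly randomized algorithm $U$ that always satisfies $U(x)\ge h_T(x)$ and has $\mathbb EU(g)\le w$.

An algorithm approximating $h_T$ within a factor $\alpha$ gives a certifier of level $\alpha\,\mathbb Eh_T(g)$. So does, with level $w+1$, a test that accepts $g$ with probability $1-1/d$ and never accepts an $x$ with $h_T(x)>w$: output $w$ on acceptance and $\|x\|$ otherwise.

**Definition 2.2.** A *relaxation of level $W$* consists of a closed convex set $K$ with $T\subset K\subset\mathcal B$ and a procedure, with the following properties.

- For every $\sigma$-subgaussian $\xi$, we have $\mathbb Eh_K(\xi)\le\sigma W$.
- Given $t\in\mathcal B$ and $\delta\in(0,1)$, the procedure either accepts $t$ or returns a unit vector $e$, called a cut. Its answer is correct with probability at least $1-\delta$. Acceptance is correct if $t\in K$, and a cut is correct if $\langle e,t\rangle\ge h_T(e)+\eta_0$.

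The procedure may cut points of $K$ that lie outside the convex hull of $T$, so it is not a membership oracle for $K$. It is nevertheless enough for optimization (Lemma 5.3), as in the round-or-cut method of Carr et al. (2000).

**Definition 2.3.** A *non-expansive denoiser of level $w$* receives $s\in(0,2d^2]$ and $su+g$, and returns $\hat u\in\mathcal B$ such that
$$\mathbb E\|\hat u-t\|^2\le\|u-t\|^2+\frac{2w}s\qquad\text{for all }u\in\mathcal B,\ t\in T.\tag{1}$$

Here $u-t$ is an arbitrary model error, and it enters with leading constant one.

## 3. Convex relaxations from certifiers and denoisers

**Theorem 3.1.** *Let $U$ be a certifier for $T$ of level $w$. Let $r\in\{1,\dots,J\}$ and $\kappa=\lceil J/r\rceil$. Then $T$ has a relaxation of level*
$$32\sqrt\kappa\,(w+5/d)$$
*whose procedure uses $d^{O(r)}\log(2/\delta)$ operations and calls to $U$. The procedure needs neither $w$ nor any other access to $T$, and it never returns an incorrect cut.*

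The choice $r=1$ gives polynomial overhead. The choice $r=J$ gives an absolute constant loss.

**Corollary 3.1** (Algorithmic comparison theorem). *In the setting of Theorem 3.1, there is an algorithm $\widetilde U$, using $d^{O(r)}$ operations and calls to $U$, that always satisfies $\widetilde U(x)\ge h_T(x)$ and has*
$$\mathbb E\widetilde U(\xi)\le32\sqrt\kappa\,\sigma\,(w+6/d)$$
*for every $\sigma>0$ and every $\sigma$-subgaussian vector $\xi$.*

Taking $U=h_T$ and $r=J$, with $T$ scaled to have radius one, gives Talagrand's inequality $\mathbb Eh_T(\xi)\le C\sigma\,\mathbb Eh_T(g)$.

**Theorem 3.2.** *The following reductions use $d^{O(1)}\log(2/\delta)$ operations and calls.*

*(a) A non-expansive denoiser of known level $w\ge1$ gives a relaxation of level $48Jw$.*

*(b) A relaxation of level $W$ gives a non-expansive denoiser of level $W+1$. It also gives an algorithm $\widetilde U$ with $\mathbb E\widetilde U(g)\le W+1$ such that, for each $x$, we have $\widetilde U(x)\ge h_T(x)$ with probability at least $1-\delta$.*

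**Remark 3.1.** The error probability in (b) does not prevent a return to Theorem 3.1. For $\delta\le\eta_0$, the function $\max(\widetilde U,h_T)$ is a certifier of level at most $W+2$, and $Q$ calls distinguish it from $\widetilde U$ with probability at most $Q\delta$. Hence the best levels $w\ge1$ attainable in randomized polynomial time for the three tasks agree within a factor $O(\log d)$.

## 4. Nonlinear recovery

We observe $m$ independent copies of $(x,y)$, where
$$y=f(\langle x,v\rangle,\zeta).$$
The signal $v\in T$ is a unit vector, the link $f$ is unknown, and $\zeta$ is independent of $x$. The design has a positive $C^1$ density $p$, with known score $S_p=-\nabla\log p$.

### 4.1. First order recovery

**Assumption 4.1.** For every unit vector $e$, $\mathbb E\exp(\langle S_p(x),e\rangle^2/\sigma^2)\le2$. For some $q>2$, $\|y\|_{L_q}<\infty$. Finally, $\lambda:=\mathbb E[y\langle S_p(x),v\rangle]>0$.

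The case $\lambda<0$ is covered by replacing $v$ with $-v$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $T$ has a relaxation of level $W\ge1$. With $(md)^{O(1)}$ operations and calls to its procedure, one can compute $\hat v$ such that*
$$\mathbb E\|\hat v-v\|^2\le C_q\,\frac{\sigma\|y\|_{L_q}}\lambda\cdot\frac W{\sqrt m},$$
*where $C_q$ depends only on $q$.*

By Theorem 3.1, a polynomial-time certifier of level $w\ge1$ gives polynomial-time recovery from $O(w^2\log d)$ samples. Here the accuracy and the parameters in Assumption 4.1 are held fixed. Likewise, a non-expansive denoiser that is guaranteed only for Gaussian noise gives recovery from $O(w^2\log^2d)$ samples of this non-Gaussian model.

### 4.2. Second order recovery

For an even link and a symmetric design, $\lambda=0$, and one is led to PCA over $T$. We ask only for a certificate of the PCA objective on pure Gaussian noise.

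**Assumption 4.2.** For a known $\sigma\ge1$, the vector $x$ is $\sigma$-subgaussian, $p$ is $C^2$, and $-\nabla^2\log p\preceq\sigma^2I$. Also $|y|\le1$ and
$$\lambda_2:=\mathbb E\big[y\big(\langle S_p(x),v\rangle\langle x,v\rangle-1\big)\big]\ne0.$$

A heavy-tailed response may be clipped and rescaled first. Then $\lambda_2$ refers to the transformed response.

**Theorem 4.2.** *Suppose Assumption 4.2 holds. Let $U_2$ be an algorithm that always satisfies*
$$U_2(A,B)\ge\sup_{t\in T}|\langle At,Bt\rangle|,\qquad A,B\in\mathbb R^{m\times d}.$$
*Suppose $\mathbb EU_2(A,B)\le w\sqrt m$ for independent standard Gaussian matrices, where $w\ge1$. Choose $r,\kappa$ as in Theorem 3.1 for dimension $md$. If*
$$m\ge C\sigma^4\kappa^2w^2/\lambda_2^2,$$
*then with $(md)^{O(r)}$ operations and calls to $U_2$ one can compute a unit vector $\hat v$ satisfying $\mathbb E\langle\hat v,v\rangle^2\ge c\lambda_2^2/\sigma^4$.*

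The correlation is independent of the dimension. Neither an initial vector nor a projection onto $T$ is required.

## 5. Proof of the main theorems

### 5.1. Proof of Theorem 3.1

Replacing $U(x)$ by $\min(U(x),\|x\|)$, we may assume $0\le U(x)\le\|x\|$. For randomized estimators $\hat t_1,\dots,\hat t_J:\mathbb R^d\to\mathcal B$, define the risks
$$R_j(t)=\mathbb E\|\hat t_j(s_jt+g)-t\|^2.$$
We use two lemmas, proved in Section 9.

**Lemma 5.1.** *There are estimators $\hat t_1,\dots,\hat t_J$, not depending on $t$, and a sampler with the following property. Given $t\in\mathcal B$, the sampler uses $d^{O(r)}$ operations and calls to $U$, and outputs a pair $(x,U(x))$ with $\mathbb E\|x\|^2\le130d^{10}$ and*
$$\mathbb E[\langle x,t\rangle-U(x)]\ge\frac1{4\sqrt\kappa}\sum_{j=1}^Js_jR_j(t)-w-\frac2d.\tag{2}$$
*The sampler does not use $w$.*

**Lemma 5.2.** *Fix any estimators and any $\Theta\ge0$ for which the set*
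$$K_\Theta=\Big\{t\in\mathcal B:\sum_{j=1}^Js_jR_j(t)\le\Theta\Big\}$$
*is nonempty. Then $\mathbb Eh_{K_\Theta}(\xi)\le8\sigma(\Theta+1/d)$ for every $\sigma$-subgaussian $\xi$.*

*Proof of Theorem 3.1.* Take the estimators of Lemma 5.1, set $\Theta=4\sqrt\kappa(w+4/d)$, and let $K$ be the closed convex hull of $K_\Theta$. Write $Z=\langle x,t\rangle-U(x)$.

If $t\notin K_\Theta$, then (2) gives $\mathbb EZ\ge2/d$. If $t\in T$, then $Z\le0$ always. Hence $T\subset K$, and Lemma 5.2 gives the stated level.

The procedure runs the sampler $\lceil250d^{12}\log(2/\delta)\rceil$ times. If some run has $x\ne0$ and $Z\ge\eta_0\|x\|$, it returns $x/\|x\|$. Otherwise it accepts. Every returned cut is correct, because $U(x)\ge h_T(x)$.

Now suppose $t\notin K$. Since $Z\le\|x\|$, the Cauchy–Schwarz inequality gives
$$\frac2d\le\mathbb EZ\le\frac1d+\sqrt{130d^{10}\,\Pr(Z\ge1/d)}.$$
Thus $\Pr(Z\ge1/d)\ge1/(130d^{12})$. By Markov's inequality, $\Pr(\|x\|>200d^{11})\le130/(40000d^{12})$. So each run has $Z\ge1/d$ and $\|x\|\le200d^{11}$ with probability at least $1/(250d^{12})$, and such a run returns a cut. The procedure therefore accepts $t$ with probability at most $\delta$. ∎

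### 5.2. Proof of Corollary 3.1 and Theorem 3.2

The next lemma is the switching subgradient method of Polyak (1967), adapted to Definition 2.2. It is proved in Section 9.4.

**Lemma 5.3.** *Let $\psi:\mathcal B\to\mathcal B$ be a computable map and let $0<\eta\le\eta_0$. With $O(\eta^{-2})$ calls to $\psi$ and to the procedure of a relaxation, one obtains, with probability at least $1-\delta$, points $t_1,\dots,t_n\in K$, where $n\ge1$, such that*
$$\frac1n\sum_{i=1}^n\langle\psi(t_i),t_i-t\rangle\le\eta\qquad\text{for all }t\in T.\tag{3}$$
*If all cuts are correct, then $n\ge1$ and (3) hold even when some acceptances are incorrect.*

Let $\hat t$ be the average of these points, or zero if there are none. Taking $\psi\equiv-x/\|x\|$, or $\psi\equiv0$ when $x=0$, gives
$$\hat t\in K,\qquad\langle x,\hat t\rangle\ge h_T(x)-\eta\|x\|\tag{4}$$
with probability at least $1-\delta$.

*Proof of Corollary 3.1.* Use (4) with $\eta=\eta_0$ and $\delta\le\eta_0$, and set $\widetilde U(x)=\langle x,\hat t\rangle+\eta_0\|x\|$. The cuts in Theorem 3.1 are always correct, so $\widetilde U\ge h_T$ always.

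Since $h_K\ge0$ and $\|\hat t\|\le1$, the mean of $\widetilde U(x)$ over the internal randomness is at most $h_K(x)+2\eta_0\|x\|$. Finally, $\mathbb E\|\xi\|\le\sigma\sqrt d$ and $2\eta_0\sqrt d\le1/d$. ∎

*Proof of Theorem 3.2.* (a) Let $\hat t_j$ be the denoiser at signal strength $s_j$. For a candidate $u\in\mathcal B$, define
$$\varphi_j(t)=\mathbb E\|\hat t_j(s_ju+g)-t\|^2-\|u-t\|^2.$$
This function is affine in $t$. It is at most $2w/s_j$ on $T$, and $\varphi_j(u)=R_j(u)$.

Let $\hat\varphi_j$ be its empirical version from $d^{O(1)}\log(2/\delta)$ simulations. This is also affine, and its gradient has norm at most $4$. Apply Hoeffding's inequality to its coefficients. With probability at least $1-\delta$, we have $|\hat\varphi_j-\varphi_j|\le w/s_j$ on $\mathcal B$ for all $j\le J$. We work on this event.

If $\hat\varphi_j(u)\ge4w/s_j$ for some $j$, return the normalized gradient of $\hat\varphi_j$. Since $\hat\varphi_j\le3w/s_j$ on $T$, this cut has margin at least $w/(4s_j)\ge\eta_0$.

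Otherwise accept. In that case $s_jR_j(u)\le5w$ for every $j$, so $u\in K_{5wJ}$. By (1), $T\subset K_{5wJ}$. Lemma 5.2 shows that the closed convex hull of this set has level at most $8(5wJ+1/d)\le48Jw$.

(b) The algorithm $\widetilde U$ is the one in the preceding proof. For the denoiser, put $z=u+g/s$. Apply Lemma 5.3 with $\psi(t)=(t-z)/(1+\|z\|)$ and $\eta=\delta=\eta_0$, and let $\hat u$ be the average point.

The function $a\mapsto\langle a-z,a-t\rangle$ is convex. On the success event, we therefore have $\hat u\in K$ and $\langle\hat u-z,\hat u-t\rangle\le\eta_0(1+\|z\|)$ for all $t\in T$. It follows that
$$\begin{aligned}\|\hat u-t\|^2&=\|u-t\|^2-\|\hat u-u\|^2+2\langle\hat u-u,\hat u-t\rangle\\&\le\|u-t\|^2+2\eta_0(1+\|z\|)+\frac2s\big(h_K(g)-\langle g,t\rangle\big).\end{aligned}$$
The last expression is always nonnegative, and the failure event contributes at most $4\eta_0$ to the risk. Taking expectations and using $s\le2d^2$ gives (1) with level $W+9d^2\eta_0\le W+1$. ∎

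## 6. Conclusion

For every symmetric signal set in the unit ball, three tasks have the same polynomial-time complexity measure up to a logarithmic factor: certifying the Gaussian supremum, separating from the set with a narrow convex relaxation, and non-expansive denoising. An algorithm for any of them gives first order recovery with subgaussian scores and heavy-tailed responses. Between certification and relaxation, the loss is constant in quasi-polynomial time.

## 7. Some additional discussions

**Remark 7.1** (The logarithm in Theorem 3.2(a) is necessary). Let $T$ be the product, over $j=1,\dots,J_0$, of spheres of radius $2^{-j}$ in $\mathbb R^{4^j}$. Then $\mathbb Eh_T(g)\ge J_0/2$, so every relaxation has level $\Omega(\log d)$.

Consider the denoiser that keeps the blocks of $u+g/s$ with $4^j\le s$, sets the others to zero, and projects onto $\mathcal B$. The retained noise contributes at most $4/(3s)$ to the squared error, and so does the discarded part of $t$. Hence (1) holds with $w=4/3$.

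**Remark 7.2** (The leading constant in (1) cannot be arbitrary). Assume there is a pseudorandom generator $P:\{\pm1\}^k\to\{\pm1\}^{n'}$, with $n'=k^a$ for a fixed integer $a\ge2$, that is secure against the algorithms considered. Take a code of length $n=O(k)$ whose words $\pm\mathrm{Enc}(\theta)$ can be efficiently decoded from a constant fraction of errors. A code of Spielman (1996), padded with a block of ones, has this property. Let
$$T=\Big\{\pm\Big(\frac{\mathrm{Enc}(\theta)}{\sqrt{2n}},\frac{P(\theta)}{\sqrt{2n'}}\Big):\theta\in\{\pm1\}^k\Big\}.$$

In the first block of $su+g$, the expected fraction of signs disagreeing with $t$ is at most $2(\|u-t\|^2+n/s^2)$. Decoding these signs gives, by Markov's inequality,
$$\mathbb E\|\hat u-t\|^2\le C\|u-t\|^2+C\sqrt k/s.$$

On the other hand, given $z\in\{\pm1\}^{n'}$, replace the signs in the second block of $g$ by $z$. The result is standard Gaussian when $z$ is uniform. When $z=P(\theta)$, it has $h_T\ge\sqrt{n'}/2$ with probability $1-o(1)$. A certifier of level $\sqrt{n'}/4$ would distinguish the two cases, so efficient certifiers have level $\Omega(\sqrt d)$. Under this assumption, algorithms that amplify model error can outperform all efficient relaxations.

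**Remark 7.3** (What remains open). We do not know whether a constant loss in Theorem 3.1 is possible with polynomial overhead. The exponents in our running times are large. Theorem 4.1 has squared error of order $m^{-1/2}$, whereas the non-convex estimators of Wei et al. (2019) achieve order $m^{-1}$ up to logarithms. Finally, we retain their subgaussian assumption on the score.

## 8. Proof of results in Section 4

### 8.1. Proof of Theorem 4.1

Let $\hat\mu=m^{-1}\sum_iy_iS_p(x_i)$ and $\xi=\hat\mu-\lambda v$. By Lemma 10.3, $\mathbb E\xi=0$. Obtain $\hat v$ from (4) with $x=\hat\mu$, $\eta=\min\{\eta_0,(md)^{-1/2}\}$ and $\delta=1/(2m)$. On the success event,
$$\frac\lambda2\|\hat v-v\|^2\le\lambda(1-\langle\hat v,v\rangle)\le h_K(\xi)-\langle\xi,v\rangle+\eta\|\hat\mu\|.$$
The right side is always nonnegative. Also $\mathbb E\|\hat\mu\|\le\sigma\sqrt d\,\|y\|_{L_2}$ and $\lambda\le\sigma\|y\|_{L_2}$. The optimization error and the failure event are therefore within the claimed bound. It remains to show that
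$$\mathbb Eh_K(\xi)\le C_q\sigma\|y\|_{L_q}W/\sqrt m.\tag{5}$$

This is a multiplier inequality of the kind studied by Mendelson (2016), and we give a short proof. Let $\varepsilon_i$ be independent random signs. Put $I_u=\{i:|y_i|>u\}$ and $\pi_u=\Pr(|y|>u)$. Symmetrization and sublinearity of $h_K$ give
$$\mathbb Eh_K(\xi)\le\frac2m\int_0^\infty\mathbb Eh_K\Big(\sum_{i\in I_u}\varepsilon_iS_p(x_i)\Big)\,du.$$

For $\pi_u>0$, let $\beta_u=\log_2(2/\pi_u)\ge1$. By Jensen's inequality, for every unit vector $e$,
$$\mathbb E\Big[\exp\frac{\langle S_p(x),e\rangle^2}{\beta_u\sigma^2}\ \Big|\ |y|>u\Big]\le(2/\pi_u)^{1/\beta_u}=2.$$
Given $I_u$, the summands are independent and centered. By Lemma 10.1, their sum is $C\sigma\sqrt{\beta_u|I_u|}$-subgaussian. Hence
$$\mathbb Eh_K(\xi)\le\frac{C\sigma W}{\sqrt m}\int_0^\infty\sqrt{\pi_u\log_2(2/\pi_u)}\,du.$$

Choose $\alpha\in(2/q,1)$. We have $\pi\log_2(2/\pi)\le C_\alpha\pi^\alpha$ and $\pi_u\le\min\{1,(\|y\|_{L_q}/u)^q\}$. So the integral is at most $C_q\|y\|_{L_q}$, which proves (5). ∎

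### 8.2. Proof of Theorem 4.2

We split each measurement into two vectors and then convexify once in each matrix argument.

**Step 1: splitting.** Draw fresh standard Gaussian vectors $g_i$, and set
$$a_i=x_i+g_i,\qquad b_i=S_p(x_i)-g_i.$$
The matrix $A$ with rows $a_i$ is $\sqrt2\sigma$-subgaussian.

Given $a_i=a$, the vector $x_i$ has density proportional to $e^{-\Psi}$, where $\Psi(x)=-\log p(x)+\|x-a\|^2/2$. We have $\nabla\Psi(x_i)=b_i$ and $\nabla^2\Psi\preceq2\sigma^2I$. Thus, for every $z$,
$$e^{-\Psi(x)+\langle\nabla\Psi(x),z\rangle}\le e^{\sigma^2\|z\|^2}e^{-\Psi(x-z)}.$$
Integrating in $x$ shows that $b_i$ is $\sqrt2\sigma$-subgaussian given $a_i$.

Lemma 10.3, applied to this conditional law, gives $\mathbb E[y_ib_i\mid a_i]=\phi_iv$ with $|\phi_i|\le\sqrt2\sigma$. The matrix $Z$ with rows $y_ib_i$ can therefore be written as
$$Z=\phi v^\top+\Xi,\qquad\|\phi\|\le\sigma\sqrt{2m}.$$
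Given $A$, the rows of $\Xi$ are independent and centered. Since $|y_i|\le1$, Lemma 10.1 shows that $\Xi$ is conditionally $C\sigma$-subgaussian.

**Step 2: the first argument.** For fixed $B\ne0$, the function $U_2(\cdot,B)/\|B\|$ is a certifier for $\{\pm Btt^\top/\|B\|:t\in T\}$. Apply Corollary 3.1 in dimension $md$ and multiply the result by $\|B\|$. For $B=0$, output zero.

This gives an algorithm $\widetilde U_2$ that is again always an upper bound on $\sup_t|\langle At,Bt\rangle|$. For our matrix $A$ and an independent Gaussian $B$,
$$\mathbb E\widetilde U_2(A,B)\le C\sqrt\kappa\,\sigma w\sqrt m.$$

**Step 3: the second argument.** Put $R=5\sigma\sqrt m$ and
$$T_A=\{0\}\cup\{\pm Att^\top/R:\ t\in T,\ \|At\|\le R\}.$$
Given $A$, the function $\widetilde U_2(A,\cdot)/R$ is a certifier for $T_A$. Its level has expectation at most $C\sqrt\kappa w$. Theorem 3.1 provides a relaxation $K_A$, and conditioning on $A$ gives
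$$\mathbb Eh_{K_A}(\Xi)\le C\sigma\kappa w.$$
Apply (4) to $Z$, with $\eta=(2md)^{-12}$ and $\delta=0.1$, and call the result $\widehat M$.

**Step 4: the correlation.** The variable
$$Q=\langle Z,Avv^\top\rangle=\sum_iy_i\langle b_i,v\rangle\langle a_i,v\rangle$$
has mean $m\lambda_2$ and variance at most $4\sigma^4m$. Also $\mathbb E\|Av\|^2\le2\sigma^2m$ and $\mathbb E\|Z\|\le\sigma\sqrt{2md}$. By the inequalities of Markov and Chebyshev, with probability at least $0.6$ the conclusion (4) holds together with
$$\|Av\|\le R,\qquad|Q|\ge m|\lambda_2|/2,\qquad h_{K_A}(\Xi)+\eta\|Z\|\le C'\sigma\kappa w,$$
for an absolute constant $C'$. On this event,
$$\sigma\sqrt{2m}\,\|\widehat Mv\|\ge\langle Z,\widehat M\rangle-h_{K_A}(\Xi)\ge\frac{\sqrt m\,|\lambda_2|}{10\sigma}-C'\sigma\kappa w\ge\frac{\sqrt m\,|\lambda_2|}{20\sigma}.$$

Choose a row of $\widehat M$ with probability proportional to its squared norm, and normalize it to obtain $\hat v$. If $\widehat M=0$, take any unit vector. Since $\|\widehat M\|\le1$, the conditional mean of $\langle\hat v,v\rangle^2$ is at least $\|\widehat Mv\|^2$. The theorem follows. ∎

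## 9. Proof of technical lemmas in Section 5

### 9.1. Steering a random walk with unknown drift

Let $F:\mathbb R^D\to[0,H]$ be a randomized function, evaluated with fresh randomness at each call. Let $\|\mathbf u\|\le1$ and $0\le\alpha_i\le\bar\alpha/n$. Let $X_0,Z_1,\dots,Z_n$ be independent, with
$$Z_i\sim N\big(\alpha_i\mathbf u,\ I/(2n)\big).$$
Put $\tau_i^2=(n-i)/(2n)$. Using fresh standard Gaussian vectors $g_{il}$, define
$$\widehat\nabla_i=\frac1{n\tau_{i-1}}\sum_{l=1}^nF(X_{i-1}+\tau_{i-1}g_{il})\,g_{il},\qquad\nu_i=\Pi(\widehat\nabla_i),\qquad X_i=X_{i-1}+Z_i-\alpha_i\nu_i.\tag{6}$$
The vector $\mathbf u$ enters this recursion only through its inputs.

**Lemma 9.1.** *With $\epsilon_n=6H\bar\alpha\sqrt{D/n}+4H\bar\alpha^2\log(en)/n$, we have*
$$\mathbb E\Big[F(X_n)+\frac12\sum_i\alpha_i\|\nu_i\|^2\Big]\le\mathbb EF\Big(X_0+\frac g{\sqrt2}\Big)+\frac12\sum_i\alpha_i\big(\|\mathbf u\|^2-\mathbb E\|\mathbf u-\nu_i\|^2\big)+\epsilon_n.$$

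*Proof.* Let $\Phi_i(x)=\mathbb EF(x+\tau_ig)$. For $i<n$, differentiating the Gaussian kernel gives
$$\nabla\Phi_i(x)=\frac{\mathbb E[F(x+\tau_ig)g]}{\tau_i},\qquad\nabla^2\Phi_i(x)=\frac{\mathbb E[(F(x+\tau_ig)-H/2)(gg^\top-I)]}{\tau_i^2}.$$
Hence $\|\nabla^2\Phi_i\|_{\rm op}\le H/\tau_i^2$. Moreover, $\widehat\nabla_i$ is conditionally unbiased for $\nabla\Phi_{i-1}(X_{i-1})$, and its error $\Delta_i$ satisfies
$$\mathbb E\|\Delta_i\|\le H\sqrt{D/n}\,/\tau_{i-1}.$$

Condition on $X_{i-1}$ and $\widehat\nabla_i$. Since $\tau_i^2+1/(2n)=\tau_{i-1}^2$, the conditional mean of $\Phi_i(X_i)$ equals $\Phi_{i-1}(X_{i-1}+\alpha_i(\mathbf u-\nu_i))$. By Taylor's formula and $\|\mathbf u-\nu_i\|\le2$, this is at most
$$\Phi_{i-1}(X_{i-1})+\alpha_i\langle\widehat\nabla_i,\mathbf u-\nu_i\rangle+2\alpha_i\|\Delta_i\|+\frac{2H\alpha_i^2}{\tau_{i-1}^2}.$$

Because $\nu_i$ is the projection of $\widehat\nabla_i$ onto a convex set containing $\mathbf u$,
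$$\langle\widehat\nabla_i,\mathbf u-\nu_i\rangle\le\langle\nu_i,\mathbf u-\nu_i\rangle=\tfrac12\big(\|\mathbf u\|^2-\|\nu_i\|^2-\|\mathbf u-\nu_i\|^2\big).$$
Take expectations and sum over $i$. The bounds $\sum_i\tau_{i-1}^{-1}\le2\sqrt2\,n$ and $\sum_i\tau_{i-1}^{-2}\le2n\log(en)$ show that the error terms total at most $\epsilon_n$. ∎

### 9.2. Proof of Lemma 5.1

We nest $r$ steering procedures, each responsible for $\kappa$ consecutive scales. Since $J\le r\kappa\le2J$, we have $2^{r\kappa}\le4d^6$ and $s_{r\kappa}\le4d^5$. Put $H_0=33d^{11}$ and $\bar U=\min(U,H_0)$.

**Schemes.** A *scheme* consists of vectors $c,\ell\in\mathbb R^P$ and a randomized algorithm. We require $\|c\|=1$ and write $\Lambda=\langle c,\ell\rangle\ge0$. On any input $Y\in\mathbb R^{P\times d}$, the algorithm returns a point $x$, a value $U(x)$, and a number $F(Y)$. Every run must satisfy
$$0\le F(Y)\le H_0+\Lambda/2,\qquad\|x-Y^\top c\|\le\Lambda,\tag{7}$$
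$$\bar U(x)-\langle x,t\rangle\le F(Y)-\langle Y^\top c,t\rangle+\frac\Lambda2\|t\|^2\qquad\text{for all }t\in\mathbb R^d.\tag{8}$$
The algorithm is not given $t$. With $\Gamma$ a standard Gaussian matrix, define the *value* of the scheme by
$$V(t)=\mathbb EF(\Gamma+\ell t^\top)-\frac\Lambda2\|t\|^2.$$
For $Y=\Gamma+\ell t^\top$, the vector $Y^\top c$ has law $N(\Lambda t,I)$. On this input, (8) gives
$$\mathbb E[\bar U(x)-\langle x,t\rangle]\le V(t).\tag{9}$$

The initial scheme has $P=1$, $c=1$ and $\ell=0$. It returns its input as $x$, with $F=\bar U(x)$. Its value is at most $w$.

**The nesting step.** Suppose we have a scheme that has handled the scales up to $j_0$ and satisfies $\|\ell\|\le s_{j_0}$. The new scheme handles $\mathcal J=\{j_0+1,\dots,j_0+\kappa\}$. Its input $Y'$ consists of $\kappa+1$ blocks $Y^0,(Y^j)_{j\in\mathcal J}$, each in $\mathbb R^{P\times d}$. Set
$$c'=\Big(\frac c{\sqrt2},\ \Big(\frac c{\sqrt{2\kappa}}\Big)_{j\in\mathcal J}\Big),\qquad\ell'=\Big(\sqrt2\,\ell,\ \Big(\frac{s_jc}{\sqrt2}\Big)_{j\in\mathcal J}\Big).$$
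Then $\|c'\|=1$ and $\Lambda'=\Lambda+\sum_{j\in\mathcal J}s_j/(2\sqrt\kappa)$.

Let $n=\kappa N$, with $N$ chosen below. The new algorithm proceeds as follows.

1. Set $X_0=Y^0/\sqrt2$.
2. For each $j\in\mathcal J$ in increasing order, draw standard Gaussian matrices $E_1,\dots,E_N$, with average $\bar E$. Form the next $N$ increments $Z_i$ as
$$\frac{Y^j}{N\sqrt{2\kappa}}+\frac{E_l-\bar E}{\sqrt{2n}},\qquad l=1,\dots,N.$$
Give each of them the weight $\alpha_i=s_j/(2N\sqrt\kappa)$.
3. Run (6) in $\mathbb R^{P\times d}$, using the function $F$ of the old scheme.
4. Run the old scheme on $X_n$. Return its pair $(x,U(x))$ and the number
$$F'(Y')=F(X_n)+\frac12\sum_i\alpha_i\|\nu_i\|^2.$$

By construction,
$$\sum_i\alpha_i=\Lambda'-\Lambda,\qquad X_n^\top c=Y'^\top c'-\sum_i\alpha_i\nu_i^\top c.$$
Since $\|\nu_i\|\le1$, property (7) is preserved. Property (8) is preserved because $\langle\nu_i^\top c,t\rangle\le(\|\nu_i\|^2+\|t\|^2)/2$.

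**The decrease in value.** Let $Y'=\Gamma'+\ell't^\top$ with $t\in\mathcal B$, and put $\mathbf u=ct^\top$. Within one block, corresponding entries of increments $l$ and $l'$ have covariance
$$\frac1{2\kappa N^2}+\frac1{2n}\Big(\mathbf 1_{\{l=l'\}}-\frac1N\Big)=\frac{\mathbf 1_{\{l=l'\}}}{2n}.$$
So the increments are independent, have laws $N(\alpha_i\mathbf u,I/(2n))$, and are independent of $X_0$. Furthermore, $X_0\sim N(\ell t^\top,I/2)$. Adding an independent $N(0,I/2)$ matrix to $X_0$ therefore gives exactly the input law $\Gamma+\ell t^\top$ of the old scheme. Lemma 9.1 yields
$$V'(t)\le V(t)-\frac12\sum_i\alpha_i\mathbb E\|ct^\top-\nu_i\|^2+\epsilon_n.\tag{10}$$

At every stage, $P\le(\kappa+1)^r\le2^{r\kappa}\le4d^6$ and $\Lambda\le s_{r\kappa}\le4d^5$. We may thus take $D\le4d^7$, $H=35d^{11}$ and $\bar\alpha=2\sqrt\kappa\,d^5$ in Lemma 9.1. A single choice $N=d^{O(1)}$, with an absolute exponent, gives $\epsilon_n\le1/(rd)$ at all stages.

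Each stage calls the preceding one $n^2+1$ times. The total cost is therefore $d^{O(r)}$.

**The estimators.** For $j\in\mathcal J$, let $\bar t_j$ be the average of $\nu_i^\top c$ over the $N$ steps of block $j$. It is a randomized function of $Y^0,Y^{j_0+1},\dots,Y^j$, and this function does not depend on $t$.

Together these blocks have the form $\Gamma''+\ell_jt^\top$, where $\ell_j$ is the corresponding initial segment of $\ell'$. We claim that $\|\ell_j\|\le s_j$. For $j=j_0+1$,
$$\|\ell_j\|^2\le2s_{j_0}^2+s_j^2/2=s_j^2.$$
For later $j$, induction gives $\|\ell_j\|^2\le s_{j-1}^2+s_j^2/2\le s_j^2$. In particular, $\|\ell'\|\le s_{j_0+\kappa}$, as the next stage requires.

Put $a=\ell_j/s_j$, so that $\|a\|\le1$. From one observation $y=s_jt+g$ and a fresh Gaussian matrix $\Gamma''$, the matrix
$$ay^\top+(I-aa^\top)^{1/2}\Gamma''$$
reproduces the joint law of these blocks without knowledge of $t$. Let $\hat t_j(y)$ be the value of $\bar t_j$ computed from this simulation.

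By Jensen's inequality and $\|t-\nu_i^\top c\|\le\|ct^\top-\nu_i\|$, block $j$ contributes at least $s_jR_j(t)/(4\sqrt\kappa)$ to the subtracted term in (10). After $r$ stages, discarding the scales above $J$, we obtain
$$V(t)\le w+\frac1d-\frac1{4\sqrt\kappa}\sum_{j=1}^Js_jR_j(t).\tag{11}$$

**The sampler.** Given $t$, run the final scheme on $\Gamma+\ell t^\top$. By (7),
$$\mathbb E\|x\|^2\le2d+8\Lambda^2\le130d^{10}.$$
Also $U(x)-\bar U(x)\le(\|x\|-H_0)_+\le\|x\|^2/(4H_0)$, and the last quantity has mean at most $1/d$. Combining this with (9) and (11) proves (2). ∎

### 9.3. Proof of Lemma 5.2

By scaling, take $\sigma=1$. By separability and monotone convergence, it suffices to treat a finite subset of $K_\Theta$. Let $t=t(\xi)$ maximize $\langle\xi,\cdot\rangle$ on this subset.

Let $Y_j=s_jt+g_j$, with independent Gaussian noises. Let $\mathcal F_j$ be generated by $Y_1,\dots,Y_j$, and define
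$$t_j=\mathbb E[t\mid\mathcal F_j],\qquad\epsilon_j^2=\mathbb E\|t-t_j\|^2.$$
We have $\epsilon_0\le1$. For $j\ge1$, optimality of conditional expectation gives $\epsilon_j^2\le\mathbb ER_j(t)$. With $\beta_j=s_j\epsilon_j^2$, it follows that
$$\sum_{j=0}^J\beta_j\le\Theta':=\Theta+1/d.$$

The observations depend on $\xi$ only through $t$. The chain rule and Lemma 10.2(b) give
$$I(\xi;Y_1,\dots,Y_{j+1})\le\frac12\sum_{i=0}^js_{i+1}^2\epsilon_i^2=2\sum_{i=0}^js_i^2\epsilon_i^2.$$
Also $\mathbb E\|t_{j+1}-t_j\|^2\le\epsilon_j^2$. By Lemma 10.2(a) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\langle\xi,t_{j+1}-t_j\rangle&=\mathbb E\big\langle\mathbb E[\xi\mid\mathcal F_{j+1}],\,t_{j+1}-t_j\big\rangle\\&\le2\epsilon_j\sum_{i=0}^js_i\epsilon_i=2\sum_{i=0}^j2^{-(j-i)/2}\sqrt{\beta_i\beta_j}.\end{aligned}$$
Sum over $0\le j<J$, applying Cauchy–Schwarz for each fixed value of $j-i$. The total is at most $2\Theta'/(1-2^{-1/2})\le7\Theta'$.

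Finally, $\mathbb E\langle\xi,t_0\rangle=0$ and $\mathbb E\|\xi\|^2\le d$. Using $s_J\ge d^2$ and $\Theta'\ge1/d$, we obtain
$$\mathbb E\langle\xi,t-t_J\rangle\le\sqrt d\,\epsilon_J\le\sqrt{d\Theta'/s_J}\le\Theta'.$$
Hence $\mathbb E\langle\xi,t\rangle\le8\Theta'$. ∎

### 9.4. Proof of Lemma 5.3

Let $N=\lfloor\eta^{-2}\rfloor+1$ and $z_1=0$. At step $i$, call the procedure on $z_i$ with error probability $\delta/N$. If it returns a cut, let $e_i$ be that cut. If it accepts, record $z_i$ and let $e_i=\psi(z_i)$. Set $z_{i+1}=\Pi(z_i-\eta e_i)$.

For every $t\in T$,
$$\|z_{i+1}-t\|^2\le\|z_i-t\|^2-2\eta\langle e_i,z_i-t\rangle+\eta^2.$$
Summing over $i$ gives
$$\sum_{i=1}^N\langle e_i,z_i-t\rangle\le\frac1{2\eta}+\frac{\eta N}2<\eta N.$$
Every correct cut contributes at least $\eta_0\ge\eta$ to the left side. So if all cuts are correct, some point is recorded, and the recorded points satisfy (3). If the acceptances are also correct, these points lie in $K$. A union bound completes the proof. ∎

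## 10. Some probability tools

**Lemma 10.1** (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). *If $\mathbb E\exp(\langle\xi,e\rangle^2/\sigma^2)\le2$ for all unit vectors $e$, then $\xi-\mathbb E\xi$ is $C\sigma$-subgaussian. Conversely, a $\sigma$-subgaussian vector satisfies this moment condition with $C\sigma$ in place of $\sigma$.*

**Lemma 10.2.** *Let $Y$ be any random variable.*

*(a) If $\xi$ is $1$-subgaussian, then $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le2I(\xi;Y)$.*

*(b) If $t$ is bounded and $g$ is independent of $(t,Y)$, then $I(t;st+g\mid Y)\le\frac{s^2}2\mathbb E\|t-\mathbb E[t\mid Y]\|^2$.*

*Proof.* Let $P$ be the law of $\xi$, and let $Q$ be its conditional law given $Y$. The Donsker–Varadhan inequality gives
$$\langle\mathbb E_Q\xi,a\rangle\le\mathrm{KL}(Q\|P)+\|a\|^2/2.$$
Take $a=\mathbb E_Q\xi$ and average over $Y$ to obtain (a).

Mutual information is at most the average divergence of the channel output from any reference law. Given $Y$, use the reference law $N(s\mathbb E[t\mid Y],I)$ to obtain (b). ∎

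**Lemma 10.3** (Stein's identity). *Let $x$ have a positive $C^1$ density $p$, and suppose $\mathbb E[(1+|y|)(1+\|S_p(x)\|)]<\infty$. If $\mathbb E[y\mid x]$ depends only on $\langle x,v\rangle$, then $\mathbb E[yS_p(x)]$ is a multiple of $v$.*

*Proof.* For $e\perp v$, we have
$$\mathbb E[y\langle S_p(x),e\rangle]=-\int\mathbb E[y\mid x]\,\partial_ep(x)\,dx.$$
On almost every line parallel to $e$, the first factor is constant and both $p$ and $\partial_ep$ are integrable. The integral of $\partial_ep$ along such a line vanishes, and Fubini's theorem finishes the proof. ∎
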